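# On the Optimality of Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With $D$ features, random Fourier features approximate the Gaussian kernel on a ball of fixed radius in $\mathbb R^d$ to uniform error $O(\sqrt{d/D})$. Many embeddings have been designed to improve on them. We show that in high dimension there is almost no room to do so. For $d\le D\le cd^2$, no choice of frequencies, phases, weights or activation functions gains more than a constant factor. For $D$ up to any fixed power of $d$, no embedding of any kind gains more than $O(\log^2(2D/d))$. For polynomial kernels, random features are optimal among all embeddings up to a constant. The proof also gives an explicit point set on which the Johnson–Lindenstrauss lemma is tight.

## 1 INTRODUCTION

Kernel methods are commonly scaled to large datasets by replacing a kernel $k$ on $\mathcal X\subset\mathbb R^d$ with

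$$s(x,y):=z(x)^{\mathsf T}z(y),\qquad z:\mathcal X\to\mathbb R^D .$$

Rahimi and Recht (2007) take the coordinates of $z$ to be sinusoids with independent random frequencies. Write $f:=s-k$ for the error. Sutherland and Schneider (2015) bound $\|f\|_\infty$ for the two standard versions of this embedding, and show how it controls the error of downstream methods. Sriperumbudur and Szabó (2015) obtain the optimal dependence on the diameter of $\mathcal X$ for independent frequencies. For the Gaussian kernel on a ball of fixed radius, the error is $O(\sqrt{d/D})$.

These analyses leave open whether a different embedding could do much better. There are many candidates: quasi-Monte Carlo frequencies (Avron et al., 2016), orthogonal frequencies (Yu et al., 2016), quadrature rules (Dao et al., 2017), series expansions (Wang et al., 2018; Budzinskiy, 2024), and learned features. In fixed dimension, some of them converge far faster than $1/\sqrt D$.

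We show that this advantage disappears in high dimension. Call $z$ a *ridge embedding* if

$$z_j(x)=\varphi_j(\omega_j^{\mathsf T}x),\qquad j=1,\dots,D,$$

for arbitrary vectors $\omega_j$ and measurable functions $\varphi_j$. This class contains every Fourier embedding with nonnegative weights, however its frequencies are chosen. It also contains the hidden layer of any two-layer network. Our bounds are as follows.

| Kernel | Embeddings | Range | Lower bound on the uniform error |
|---|---|---|---|
| Gaussian and its scale mixtures | ridge | $d\le D\le cd^2$ | $c\sqrt{d/D}$ |
| Gaussian | all | $d\le D\le d^A$ | $c\sqrt{d/D}\,/\log^2(2D/d)$ |
| $(x^{\mathsf T}y)^p$, $p\ge2$ | all | $d\le D\le cd^p$ | $c\sqrt{d/D}$ |

They hold for every individual map $z$, and hence for every outcome of a randomized construction.

The closest earlier tool we know is Alon's (2009) rank bound for perturbed identity matrices. On a ball of radius at least $C\sqrt{\log(1/\varepsilon)}$, it shows that error $\varepsilon$ requires $D=\Omega(d/(\varepsilon^2\log(1/\varepsilon)))$ for large $d$. On a ball of fixed radius it can be applied to differences of order $p$, but this loses a further factor $\varepsilon^{2/p}$ and a constant that deteriorates with $p$. For the quadratic kernel it gives only about $d/\varepsilon$.

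Other lower bounds address different questions. Larsen and Nelson (2017) and Alon and Klartag (2017) prove tight bounds for dimension reduction by counting point sets, which does not identify any particular kernel as hard. Li et al. (2020) treat sketches of $\ell_p$ subspaces. Bach (2017) treats approximation in $L_2$, and Avron et al. (2017) treat spectral approximation. The root mean square error of random Fourier features is $O(1/\sqrt D)$ under any fixed distribution, so the factor $\sqrt d$ must be found at rare pairs of points that depend on $z$.

Section 2.1 recalls the upper bound. Section 2.2 matches it for ridge embeddings, and Section 2.3 treats arbitrary embeddings. Section 2.4 shows that our main estimate for arbitrary embeddings cannot follow from rank alone. Section 3 gives consequences for learning methods and dimension reduction.

## 2 APPROXIMATION ERROR

A *Gaussian mixture* is a kernel

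$$k(x,y)=\int e^{-\gamma\|x-y\|^2}\,d\pi(\gamma),$$

where $\pi$ is a probability measure on $[0,\infty)$ not concentrated at $0$. Examples are the Laplace, Matérn and rational quadratic kernels. The Gaussian kernel has $\gamma=1/2$, and other bandwidths follow by rescaling.

We write $c,C$ for positive constants that may change from line to line. They never depend on $d$, $D$ or $z$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$.

### 2.1 UPPER BOUND

Let $\mathcal X$ be the ball of radius $r$. Use the sine and cosine of $D/2$ independent frequencies from the spectral measure of $k$, and let $\sigma_p^2=\mathbb E\|\omega\|^2$. Symmetrization and contraction (Ledoux and Talagrand, 1991), applied to $t\mapsto\cos t-1$, give the standard bound

$$\mathbb E\|f\|_\infty\le 8r\,\mathbb E\Big\|\frac2D\sum_{j=1}^{D/2}\pm\,\omega_j\Big\|\le\frac{12\,r\sigma_p}{\sqrt D},\tag{1}$$

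where the signs are independent and uniform. For a Gaussian mixture, $\sigma_p^2=2d\int\gamma\,d\pi$.

### 2.2 RIDGE EMBEDDINGS

**Proposition 1.** *Let $k$ be a Gaussian mixture and $\mathcal X$ the ball of radius $r>0$ in $\mathbb R^d$. There is $c=c(\pi,r)>0$ such that every ridge embedding with $d\le D\le cd^2$ satisfies*

$$\|f\|_\infty\ge c\sqrt{d/D}.$$

By (1), this is tight whenever $\int\gamma\,d\pi<\infty$, and in particular for the Gaussian kernel.

The proof starts from the quadratic part of $z$, which must compress about $d^2$ directions into $D$. We draw two independent points and move the second in a direction where this compression creates spurious correlation with the first. A step of size $\rho$ gains order $\rho\sqrt{d/D}$ to first order. The difficulty is that an ordinary Taylor remainder has order $\rho^2$, which would force $\rho$ to be tiny. A reflection chosen separately for each feature reduces the remainder to $O(\rho^2\sqrt{d/D})$, so $\rho$ can be constant. Appendix A gives the details.

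### 2.3 ARBITRARY EMBEDDINGS

#### 2.3.1 Orthogonal Spheres

The remaining lower bounds rest on one geometric fact.

**Proposition 2.** *Suppose that maps $z_1,\dots,z_N:S^{n-1}\to\mathbb R^D$ satisfy*

$$\big|z_a(x)^{\mathsf T}z_b(y)-\delta_{ab}\,x^{\mathsf T}y\big|\le\varepsilon\qquad\text{for all }a,b,x,y.\tag{2}$$

*Then, for an absolute constant $C_0$,*

$$D\ge\big(1-C_0\,\varepsilon\sqrt N\big)\,Nn.$$

*In particular, if $n\le D\le Nn/2$, then $\varepsilon\ge c\sqrt{n/D}$ for an absolute $c>0$.*

For linear maps this is a trace inequality in the style of Welch (1974). Here the maps need not even be continuous. We replace each by its best linear approximation under a Gaussian measure. These approximations depend on the covariance, and the covariance needed for one sphere depends on which other sphere it is compared with. Three comparisons cancel this dependence to first order. A dyadic argument, in the spirit of Kalton and Peck (1979), controls what remains. The proof is in Appendix B.

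#### 2.3.2 Polynomial Kernels

**Proposition 3.** *Let $k(x,y)=(x^{\mathsf T}y)^p$ on $S^{d-1}$, with $p\ge2$. There is $c=c(p)>0$ such that every embedding with $d\le D\le cd^p$ satisfies $\|f\|_\infty\ge c\sqrt{d/D}$.*

*Proof.* Use $p$ blocks of $n=\lfloor d/p\rfloor$ coordinates, and let $\xi_1,\dots,\xi_p$ be independent uniform signs. For $a\in\{1,\dots,n\}^{p-1}$ and $x\in S^{n-1}$, set

$$z_a(x)=\sqrt{\frac{p^p}{p!}}\;\mathbb E\Big[\xi_1\cdots\xi_p\;z\Big(\frac{(\xi_1e_{a_1},\dots,\xi_{p-1}e_{a_{p-1}},\,\xi_px)}{\sqrt p}\Big)\Big].$$

Applied to both arguments of $k$, this operation keeps only the monomial involving every block once, and gives exactly $\delta_{ab}x^{\mathsf T}y$. Thus (2) holds with $N=n^{p-1}$ and $\varepsilon=(p^p/p!)\|f\|_\infty$. Apply Proposition 2. ∎

A Gaussian random projection of $x^{\otimes p}$ attains error $C(p)\sqrt{d/D}$. Indeed, its error extends to a $2p$-linear form, whose norm is at most twice its maximum over $1/(4p)$-nets, and a union bound applies. So for small $\varepsilon$, the optimal dimension is $\Theta_p(\min\{d^p,\,d/\varepsilon^2\})$.

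#### 2.3.3 The Gaussian Kernel

**Proposition 4.** *Let $k$ be the Gaussian kernel on the ball of radius $r>0$ in $\mathbb R^d$, and let $A\ge1$. There is $c=c(r,A)>0$ such that every embedding with $d\le D\le d^A$ satisfies*

$$\|f\|_\infty\ge\frac{c\sqrt{d/D}}{\log^2(2D/d)}.$$

*Proof.* Put $p=\lceil A\rceil+1$, $n=\lfloor d/p\rfloor$ and $t_0=\min(1,r)/\sqrt p$. Gaussian kernel matrices on distinct points are nonsingular, so the best error is positive for each $(d,D)$. We may therefore assume that $d$ is large enough that $D\le n^p/2$.

We isolate the linear term of the kernel with a signed measure, a device going back to Méla (1982). Bernstein's inequality gives $|q'(0)|\le(J/t_0)\sup_{[-t_0,t_0]}|q|$ for polynomials $q$ of degree at most $J$. By duality, there is a finitely supported signed measure $\nu$ on $[-t_0,t_0]$ with

$$\|\nu\|_{\rm TV}\le J/t_0,\qquad\int t^j\,d\nu=\delta_{j1}\quad(0\le j\le J).$$

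Let $\beta=(e^{-t_0^2}\sinh t_0^2)^{-(p-1)/2}$. With $a$, $x$ and the signs as before, set

$$z_a(x)=\beta\int e^{t^2/2}\,\mathbb E\big[\xi_1\cdots\xi_{p-1}\,z(t_0\xi_1e_{a_1},\dots,t_0\xi_{p-1}e_{a_{p-1}},\,tx)\big]\,d\nu(t).$$

Applied to both arguments of $k$, this operation gives

$$\delta_{ab}\sum_{j\ge0}\frac{(x^{\mathsf T}y)^j}{j!}\Big(\int t^j\,d\nu\Big)^2.$$

This differs from $\delta_{ab}x^{\mathsf T}y$ by at most $J^2\sum_{j>J}1/j!\le C2^{-J}$. Proposition 2 now yields

$$C\big(J^2\|f\|_\infty+2^{-J}\big)\ge\sqrt{d/D}.$$

Take $J=\lceil C'\log(2D/d)\rceil$ with $C'$ large. ∎

### 2.4 THE ROLE OF SYMMETRY

Proposition 2 depends on the same map being applied to both arguments. Without that restriction, the same kernel has approximations of much lower rank.

**Proposition 5.** *For a prime $q\le n$, there are maps $u_a,v_a:S^{n-1}\to\mathbb R^{3nq}$, $a\in\mathbb F_q^2$, with*

$$\big|u_a(x)^{\mathsf T}v_b(y)-\delta_{ab}\,x^{\mathsf T}y\big|\le C/q .$$

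At error $\varepsilon=C/q$, the rank is thus $O(n/\varepsilon)$, while Proposition 2 requires dimension $\Omega(n/\varepsilon^2)$ of an embedding when $q$ is large.

*Proof.* By Kashin's (1977) theorem, a uniformly random $2n$-dimensional subspace of $\mathbb R^{3n}$ satisfies $\|y\|_2\le C\|y\|_1/\sqrt n$ throughout, with probability above $1/2$. Hence there is an orthogonal decomposition $\mathbb R^{3n}=V_0\oplus V_1\oplus V_2$ into $n$-dimensional spaces for which both $V_1^\perp$ and $V_2^\perp$ have this property.

Identify $\mathbb R^n$ with $V_0$. By duality, each unit $x$ has representatives $u(x)\in x+V_1$ and $v(x)\in x+V_2$ with entries at most $C/\sqrt n$ in absolute value (compare Lyubarskii and Vershynin, 2010). By orthogonality, $u(x)^{\mathsf T}v(y)=x^{\mathsf T}y$.

For $a=(a_0,a_1)$, form $u_a$ and $v_a$ by placing coordinate $i$ of $u$ and $v$ in position $(i,\,a_0+a_1i\bmod q)$. Distinct labels share at most $\lceil3n/q\rceil$ positions, and each contributes at most $C^2/n$. ∎

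## 3 DOWNSTREAM ERROR

The lower bounds carry over to guarantees that must hold for all datasets at once.

### 3.1 KERNEL RIDGE REGRESSION

Train on one point $y$ with label $1$ and regularization $1$. The exact prediction at $x$ is $k(x,y)/2$, and the approximate prediction is $s(x,y)/(1+s(y,y))$.

Suppose these differ by at most $\varepsilon\le1/10$ for all $x,y$. Taking $x=y$ gives $|s(y,y)-1|\le5\varepsilon$, and it follows that $\|f\|_\infty\le5\varepsilon$. Propositions 1, 3 and 4 therefore apply to the worst-case prediction error.

### 3.2 MAXIMUM MEAN DISCREPANCY

The worst-case error of the mean map kernel over all pairs of samples is exactly $\|f\|_\infty$, since samples may be single points.

Now suppose that the squared maximum mean discrepancy has error at most $\varepsilon$ on single points, so that $|f(x,x)+f(y,y)-2f(x,y)|\le\varepsilon$. For signed measures $\mu,\mu'$ of total mass zero, this gives

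$$\Big|\iint f\,d\mu\,d\mu'\Big|\le\tfrac12\varepsilon\,\|\mu\|_{\rm TV}\|\mu'\|_{\rm TV}.$$

The proofs of Propositions 3 and 4 use only such measures, so their bounds hold for $\varepsilon$ as well.

### 3.3 DIMENSION REDUCTION

Larsen and Nelson (2017) prove that hard point sets for the Johnson–Lindenstrauss lemma exist. Proposition 2 exhibits one.

**Proposition 6.** *Let $0<\varepsilon\le1/(24C_0)$ and $N=\lfloor(24C_0\varepsilon)^{-2}\rfloor$. Let $\mathcal N$ be any $1$-net of $S^{n-1}$ with at most $3^n$ points. Consider the set of $M$ points*

$$\{0\}\cup\{e_a\otimes x:\ a\le N,\ x\in\mathcal N\}.$$

*Every map into $\mathbb R^D$ that preserves its squared distances within $1\pm\varepsilon$ has $D\ge Nn/2\ge c\,\varepsilon^{-2}\log(\varepsilon^2M)$.*

*Proof.* Translate so that $0$ maps to $0$. Inner products are then preserved within $3\varepsilon$. Every unit vector has inner product at least $1/2$ with some point of $\mathcal N$, so $S^{n-1}\subset2\operatorname{conv}\mathcal N$. Extend the map to each sphere by the corresponding linear combinations. This gives (2) with error $12\varepsilon$, and Proposition 2 applies. ∎

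## 4 DISCUSSION

In the high-dimensional range considered here, independent sampling already gives the best uniform error of any ridge embedding of the Gaussian kernel, up to a constant. Structured frequencies can still improve that constant, or the cost of evaluation (Mahabadi et al., 2026). Our bounds also leave room for methods that adapt to data occupying a small part of the ball.

Three gaps remain:

- For arbitrary embeddings of the Gaussian kernel we lose a factor $\log^2(2D/d)$, and we do not know whether some unbounded gain is really possible.
- The constant-factor bound for ridge embeddings is proved only for $D\le cd^2$.
- We treat the radius as fixed and do not determine the optimal dependence on it.

## A PROOF OF PROPOSITION 1

We use three standard facts about a standard Gaussian vector $g$ and a $t$-correlated copy $g'$ (Janson, 1997, Chapters 4–5).

- If $h$ takes values in a Hilbert space and has Hermite components $h_i$ of degree $i$, then $\mathbb E\langle h(g),h(g')\rangle=\sum_it^i\,\mathbb E\|h_i\|^2$.
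- For $t=1/2$ and real $h$, $\|\mathbb E[h(g')\mid g]\|_{L_4}\le\|h\|_{L_2}$.
- A polynomial in $g$ of degree at most $3$ has $L_q$ norm at most $C_q$ times its $L_2$ norm, for every finite $q$.

### A.1 SETUP

Let $\varepsilon=\|f\|_\infty$. We may assume $\varepsilon\le1$. Since $d\le D\le cd^2$, taking $c$ small makes $d$ as large as we need.

Put $n=\lfloor d/2\rfloor$, restrict to $\mathbb R^n\times\mathbb R^n$, and rescale so that the ball has radius $4\sqrt n$. The parameter $\gamma$ becomes $\gamma'/n$, where $\gamma'=\gamma r^2/16$. Set each $\varphi_j$ to zero outside the range of its argument on the ball. Then $\|z\|^2\le2$ on the ball, and $\|z\|^2\le2D$ everywhere.

Every random point below is a standard Gaussian vector in $\mathbb R^{2n}$ plus a vector of norm at most $\sqrt n$. By Gaussian concentration, it leaves the ball with probability at most $e^{-n}$. For any two such points $X,X'$, however they are coupled, we therefore have

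$$\mathbb E\|z(X)\|^2\le3,\qquad|\mathbb Ef(X,X')|\le\varepsilon_1:=\varepsilon+1/n.\tag{3}$$

Let $c_0=\int\gamma'^2e^{-12\gamma'}d\pi\in(0,1)$. If $\varepsilon_1>c_0^2/12$ the proposition holds, so assume otherwise. Let $x,u,y,v$ be independent standard Gaussian vectors in $\mathbb R^n$.

### A.2 THE QUADRATIC PART

Define $Q=\mathbb E[z(x,u)(x\otimes u)^{\mathsf T}]\in\mathbb R^{D\times n^2}$. We claim that every orthogonal projection $P$ on $\mathbb R^n$ of rank at least $n/2$ satisfies

$$\|Q(I\otimes P)\|_F^2\ge c_0.\tag{4}$$

Let $h$ be the part of $\mathbb E[z(x,u)\mid x,Pu]$ that is odd in $x$ and odd in $u$. Let $S(t)$ be the expected inner product of $h$ at two $t$-correlated points. Only degrees $2,4,\dots$ occur in $h$, and the degree-two part has coefficient matrix $Q(I\otimes P)$. Hence

$$S(t)\le t^2\|Q(I\otimes P)\|_F^2+3t^4.$$

Define $Q_k$ and $S_k$ in the same way from an exact Hilbert space feature map of $k$. Then $|S(t)-S_k(t)|\le\varepsilon_1$ by (3), and $S_k(t)\ge t^2\|Q_k(I\otimes P)\|_F^2$. A Gaussian integral gives

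$$\mathbb E\big[e^{-\gamma'\|x-y\|^2/n}xy^{\mathsf T}\big]=bI,\qquad b=\frac{2\gamma'/n}{(1+4\gamma'/n)^{n/2+1}}\ge\frac{2\gamma'e^{-6\gamma'}}n .$$

Thus $\|Q_k(I\otimes P)\|_F^2=n\operatorname{rank}(P)\int b^2\,d\pi\ge2c_0$. Taking $t^2=c_0/6$ gives

$$\|Q(I\otimes P)\|_F^2\ge2c_0-3t^2-\varepsilon_1/t^2\ge c_0,$$

which is (4).

### A.3 THE TEST

Let $\Pi$ be the orthogonal projection onto the row space of $Q$. The quadratic form $\beta\mapsto\sum_i\|\Pi(e_i\otimes\beta)\|^2$ has trace at most $D$. Let $P$ project onto its eigenspaces with eigenvalue at most $2D/n$. Then $\operatorname{rank}P\ge n/2$.

Put $\tau=\sqrt{n/(2D)}$ and fix $\rho\in(0,1]$. Define the random vector $w=w(y)\in\mathbb R^n$ by

$$\beta^{\mathsf T}w(y)=\rho\tau\,(x\otimes u)^{\mathsf T}\Pi\,(y\otimes P\beta)\qquad\text{for all }\beta.$$

For fixed unit vectors $\alpha,\beta$, we have

$$\mathbb E(\beta^{\mathsf T}w(y))^2\le\rho^2,\qquad\mathbb E(\beta^{\mathsf T}w(\alpha))^2\le\rho^2\tau^2.\tag{5}$$

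The first bound uses the choice of $P$, and the second uses $\|\Pi\|\le1$. Averaging over a basis gives the same bounds for $\|w(y)\|/\sqrt n$ and $\|w(\alpha)\|/\sqrt n$, respectively. All four bounds extend to every fixed $L_q$, up to constants.

To stay in the ball, let $\bar w=\theta w$ with $\theta=\min(1,\sqrt n/\|w\|)$. Let $X'=(x',u')$ be a $1/2$-correlated copy of $(x,u)$, formed with fresh noise. For a kernel $K$, define

$$\mathcal T(K)=\tfrac12\,\mathbb E\big[K(X',(y,v+\bar w))-K(X',(-y,v+\bar w))\big].$$

By (3), $|\mathcal T(s)-\mathcal T(k)|\le\varepsilon_1$.

The true kernel barely responds to this test. Let $\chi$ be the cosine of the angle between $x'$ and $y$, and let $\lambda=2\gamma'\|x'\|\|y\|/n$. For one Gaussian component of $k$, half the difference in brackets is at most $e^{-\lambda}\sinh(\lambda|\chi|)\le|\chi|/2$ in absolute value. Since $\mathbb E\chi^2=1/n$,

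$$|\mathcal T(k)|\le\frac1{2\sqrt n}.\tag{6}$$

### A.4 THE FIRST-ORDER TERM

Fix a feature $j$. There are unit vectors $\alpha,\beta$ such that $z_j(y,v)$ depends only on $\xi=\alpha^{\mathsf T}y$ and $\beta^{\mathsf T}v$. Now let $h(\xi,t)$ denote the part of this function that is odd in $\xi$. With $g\sim N(0,1)$, put

$$H(\xi,t)=\mathbb E_gh(\xi,t+g),\qquad m(\xi,t)=\big(\mathbb E_gh(\xi,t+g)^2\big)^{1/2}.$$

Primes on $H$ denote derivatives in $t$. Write

$$a_j=\mathbb E[z_j(X')\mid x,u],\qquad L=\beta^{\mathsf T}w,\qquad Y=\beta^{\mathsf T}\bar w .$$

Feature $j$ contributes $\mathbb E[a_jH(\xi,Y)]$ to $\mathcal T(s)$. With $R(\xi,t)=H(\xi,t)-H(\xi,0)-tH'(\xi,0)$, we have

$$H(\xi,Y)=H(\xi,0)+H'(\xi,0)L+\big[R(\xi,Y)+H'(\xi,0)(Y-L)\big].\tag{7}$$

The first term contributes zero, because it is odd in $\xi$ and independent of $a_j$.

For the second term, Gaussian integration by parts gives $H'(\xi,0)L=\mathbb E_v[h(\xi,\beta^{\mathsf T}v)\,v^{\mathsf T}w]$. If $Q_j^{\mathsf T}$ is row $j$ of $Q$, then

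$$\mathbb E[a_j\,x\otimes u]=Q_j/4,\qquad\mathbb E[h(\xi,\beta^{\mathsf T}v)\,y\otimes v]=Q_j.$$

Summing over $j$, and using $Q\Pi=Q$ and (4), the second terms contribute

$$\frac{\rho\tau}4\operatorname{tr}\big(Q\,\Pi\,(I\otimes P)\,Q^{\mathsf T}\big)\ge\frac{c_0\rho\tau}4.\tag{8}$$

### A.5 THE REMAINDER

Let stars denote quantities evaluated at the reflected vector $y^*=y-2\xi\alpha$. This reflection preserves the joint law and $a_j$, and it negates $\xi$. Since $R$ and $H'$ are odd in $\xi$, the bracket in (7) contributes

$$\tfrac12\,\mathbb E\Big[a_j\Big(R(\xi,Y)-R(\xi,Y^*)+H'(\xi,0)\big((Y-L)-(Y^*-L^*)\big)\Big)\Big].\tag{9}$$

We have $w-w^*=2\xi\,w(\alpha)$. The function $1-\theta$ is at most $\|w\|/\sqrt n$ and is $n^{-1/2}$-Lipschitz in $w$. Therefore

$$|(Y-L)-(Y^*-L^*)|\le\frac{\|w\|\,|L-L^*|+|L^*|\,\|w-w^*\|}{\sqrt n}.$$

By (5), this is $O(\rho^2\tau)$ in every fixed $L_q$. In the same sense, $|Y-Y^*|=O(\rho\tau)$ and $|Y|+|Y^*|=O(\rho)$.

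Suppress $\xi$ for a moment. Differentiating the Gaussian density and using Cauchy–Schwarz shows that $|H|$, $|H'|$ and $|H''|$ are at most $Cm(t)$ on $[t-1,t+1]$. Considering separately whether $|t-t^*|\le1$, we get

$$|H(t)-H(t^*)|\le C|t-t^*|\big(m(t)+m(t^*)\big).$$

It follows that

$$|R(t)-R(t^*)|\le C|t-t^*|\,(|t|+|t^*|)\,\big(m(0)+m(t)+m(t^*)\big).$$

Here we use the bound on $H''$ when $|t|,|t^*|\le1$, and the preceding inequality otherwise.

Since $m$ is even in $\xi$, the variables $m(\xi,Y^*)$ and $m(\xi,Y)$ have the same law. Hölder's inequality with exponents $4,4,2$ now bounds the absolute value of (9) by

$$C\rho^2\tau\,\|a_j\|_{L_4}\big(\|m(\xi,0)\|_{L_2}+\|m(\xi,Y)\|_{L_2}\big).$$

We have $\|a_j\|_{L_4}\le\|z_j(x,u)\|_{L_2}$. By (3), the squares of each of the three norms above sum over $j$ to at most $3$. By Cauchy–Schwarz, the total remainder is at most $C_1\rho^2\tau$, for an absolute $C_1\ge1$.

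Combining this with (6) and (8), and choosing $\rho=c_0/(8C_1)$, gives

$$\varepsilon\ge\frac{c_0^2}{64C_1}\sqrt{\frac n{2D}}-\frac2{\sqrt n}.$$

When $D\le cd^2$ with $c$ small, the last term is at most half the first. ∎

## B PROOF OF PROPOSITION 2

We may assume $\varepsilon>0$. Composing each $z_a$ with a nearest-point map onto a finite $\varepsilon/2$-net makes it measurable and at most doubles $\varepsilon$. We absorb this factor in $C_0$. Replace $z_a$ by its odd part and extend it homogeneously to $\mathbb R^n$. Then

$$|z_a(x)^{\mathsf T}z_b(y)-\delta_{ab}\,x^{\mathsf T}y|\le\varepsilon\|x\|\|y\|.\tag{10}$$

### B.1 LINEARIZATION

For a positive definite $\Sigma$ and $x\sim N(0,\Sigma)$, define

$$A_a(\Sigma)=\mathbb E[z_a(x)x^{\mathsf T}]\,\Sigma^{-1}.$$

The residual $z_a(x)-A_a(\Sigma)x$ has only Hermite degrees $3,5,\dots$. Let $\alpha=\mathbb E\|A_a(\Sigma)x\|^2$, and let $\beta$ be the expected squared norm of the residual. Applying (10) to copies of $x$ with correlations $1$ and $1/2$ gives

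$$\alpha+\beta\le(1+\varepsilon)\operatorname{tr}\Sigma,\qquad\alpha+\beta/4\ge(1-2\varepsilon)\operatorname{tr}\Sigma.$$

Hence $\beta\le4\varepsilon\operatorname{tr}\Sigma$.

Now let $x,y$ be centered and jointly Gaussian, with covariances $\Sigma,\Sigma'$ and $\mathbb Exy^{\mathsf T}=G$. Both residuals are orthogonal to all linear functions of $(x,y)$. So (10) and Cauchy–Schwarz give

$$\big|\langle A_a(\Sigma)^{\mathsf T}A_b(\Sigma')-\delta_{ab}I,\;G\rangle\big|\le5\varepsilon\sqrt{\operatorname{tr}\Sigma\operatorname{tr}\Sigma'}\quad\text{whenever }\begin{pmatrix}\Sigma&G\\G^{\mathsf T}&\Sigma'\end{pmatrix}\succeq0.\tag{11}$$

Suppose $0\preceq S\preceq\Sigma$ and $S\preceq\Sigma'$. Expanding the square and using (11) four times, with $a=b$ and $G=S$, gives

$$\big\|(A_a(\Sigma)-A_a(\Sigma'))S^{1/2}\big\|_F^2\le10\varepsilon(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma').\tag{12}$$

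### B.2 CHANGING THE COVARIANCE

We need a version of (12) in which the weight may exceed one of the two covariances. Fix $a$ and drop it from the notation. For a random matrix $M$, write $[M]=(\mathbb E\|M\|_F^2)^{1/2}$.

**Lemma.** *Let $X$ be a random positive semidefinite matrix taking finitely many values, with $\mathbb EX^2\preceq2I$. Then*

$$\big[(A(I+X^2)-A(I))X^{1/2}\big]^2\le C\varepsilon n.$$

*Proof.* Let $\Gamma^2$ be the supremum of the left side over all such $X$. It is finite, because $X\preceq I+X^2$ and $\|A(\Sigma)\Sigma^{1/2}\|_F^2\le(1+\varepsilon)\operatorname{tr}\Sigma$.

Fix $X$, and put $\Delta=A(I+X^2)-A(I)$ and $\eta=\sqrt{60\varepsilon n}$. Every covariance below has expected trace at most $3n$, so each use of (12) gives the bound $\eta$ in the norm $[\cdot]$. In particular, $[\Delta]\le\eta$.

For $l\ge5$, let $P_l$ be the spectral projection of $X$ for the interval $(2^l,2^{l+1}]$. Put $m=4^l$ and $Y_1=mP_l\preceq X^2$. Let $Y_2,\dots,Y_m$ be independent copies of $Y_1$, independent of $X$, and let $\bar Y_i$ be the mean of the first $i$. Since $Y_1^2=mY_1$,

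$$\mathbb E\bar Y_m^2=\mathbb EY_1+(1-1/m)(\mathbb EY_1)^2\preceq6I.$$

Thus $Z=\bar Y_m/2$ also satisfies the hypothesis of the lemma.

Write $\Delta$ as a telescoping sum along the covariances

$$I+X^2,\quad I+\bar Y_1,\quad I+\bar Y_2,\quad I+\bar Y_4,\ \dots,\ I+\bar Y_m,\quad I+Z^2,\quad I.$$

We bound $[BY_1^{1/2}]$ for each successive difference $B$. If $B$ is a function of $Y_1,\dots,Y_m$ that is symmetric in the first $i$, then exchangeability gives $[BY_1^{1/2}]=[B\bar Y_i^{1/2}]$.

- The first difference contributes at most $\eta$, by (12) with $S=Y_1$.
- Each of the $2l$ steps from $\bar Y_i$ to $\bar Y_{2i}$ contributes at most $\sqrt2\,\eta$, by symmetry and (12) with $S=\bar Y_i/2$.
- The step to $I+Z^2$ contributes at most $\sqrt2\,\eta$, by symmetry and (12) with $S=Z$.
- The last step contributes at most $\sqrt2\,\Gamma$, by symmetry and the definition of $\Gamma$.

Therefore $2^l[\Delta P_l]\le\sqrt2\,((2l+2)\eta+\Gamma)$. Since $X\preceq32I+\sum_{l\ge5}2^{l+1}P_l$,

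$$[\Delta X^{1/2}]^2\le32\eta^2+\sum_{l\ge5}2^{3-l}\big((2l+2)^2\eta^2+\Gamma^2\big)\le C\eta^2+\tfrac12\Gamma^2.$$

Taking the supremum over $X$ gives $\Gamma^2\le2C\eta^2$. ∎

### B.3 USING THE DIMENSION

Write $A_a=A_a(I)$. Let $\Pi$ be the orthogonal projection onto the null space of the $D\times Nn$ matrix $(A_1\ \cdots\ A_N)$, and let $\Pi_{ab}$ be its $n\times n$ blocks. Then

$$\sum_{a,b}\langle\delta_{ab}I-A_a^{\mathsf T}A_b,\;\Pi_{ab}\rangle=\operatorname{tr}\Pi\ge Nn-D.\tag{13}$$

Draw $a,b$ independently and uniformly. Put

$$G=\sqrt N\,\Pi_{ab},\qquad X=(GG^{\mathsf T})^{1/2},\qquad X'=(G^{\mathsf T}G)^{1/2}.$$

Since $\Pi^2=\Pi$, we have $\mathbb E[X^2\mid a]=\Pi_{aa}\preceq I$ and $\mathbb E[X'^2\mid b]=\Pi_{bb}\preceq I$.

Let $\hat A=A_a(I+X^2)$ and $\hat B=A_b(I+X'^2)$. We use the identity

$$A_a^{\mathsf T}A_b=\hat A^{\mathsf T}A_b+A_a^{\mathsf T}\hat B-\hat A^{\mathsf T}\hat B+(\hat A-A_a)^{\mathsf T}(\hat B-A_b).$$

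By Schur complements, $G$ satisfies the condition in (11) for each of the covariance pairs $(I+X^2,I)$, $(I,I+X'^2)$ and $(I+X^2,I+X'^2)$. So, after taking inner products with $G$, the first three terms together differ from $\delta_{ab}\operatorname{tr}G$ by at most $30\varepsilon n$ in expectation.

For the last term, the singular value decomposition gives $G=X^{1/2}OX'^{1/2}$ with $O$ orthogonal. Its inner product with $G$ is therefore at most

$$\|(\hat A-A_a)X^{1/2}\|_F\;\|(\hat B-A_b)X'^{1/2}\|_F$$

in absolute value. Apply the lemma to the first factor conditionally on $a$, and to the second conditionally on $b$. By Cauchy–Schwarz, the expected product is at most $C\varepsilon n$.

Together with (13), this gives

$$N^{-3/2}(Nn-D)\le\mathbb E\langle\delta_{ab}I-A_a^{\mathsf T}A_b,\;G\rangle\le C_0\,\varepsilon n,$$

which is the first claim. For the second, keep only $\lceil2D/n\rceil\le3D/n$ of the spheres. ∎
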